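# Exact Minimax Regret of Contextual Combinatorial Bandits with Post-Serving Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual combinatorial bandits with post-serving contexts (C²MAB-PC), a learner plays up to $K$ of $m$ arms and sees part of their features only afterwards. The best known regret bound has leading term $\widetilde O(m^\alpha(KT)^{1-\alpha}d_x^\alpha)$, where $\alpha\in(0,1/2]$ is the learnability rate. It is known to be tight only up to logarithms, for $\alpha=1/2$, additive rewards and one action family. Under the same hypotheses, we determine the leading term of the minimax regret, including its constant, for every $\alpha$, every action family and every class of monotone smooth rewards. It is $T$ times the value of a one-round game, and it can be smaller than the previous bound by a factor of $K$. For additive rewards we solve the game and give an oracle-efficient optimal algorithm. For example, choosing $K\le m/2$ of $m$ arms has minimax regret
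$$(2+o(1))\,C_0\,(1-K/m)\,(md_x)^\alpha(KT)^{1-\alpha}\log^{1+\alpha}T,$$
where $C_0$ is the learnability constant. A further algorithm scales the leading term by the unknown norm of the post-serving reward coefficient.

## 1 Introduction

In a combinatorial bandit, the learner repeatedly chooses a set of base arms and observes an outcome for each of them (Chen et al., 2013). Contextual versions share a linear model across the arms (Qin et al., 2014; Takemura et al., 2021; Liu et al., 2023). Some informative features, such as watch time, exist only after an item has been served. Wang et al. (2023) modeled these post-serving contexts, and Anonymous (2026) brought them to combinatorial actions. The main theorem of the latter paper bounds the regret of the optimistic algorithm OFUC²-PC by
$$\widetilde O\big(B_1m^\alpha(KT)^{1-\alpha}d_x^\alpha+B_1d_u\sqrt{KT}+B_1d_uK\big).\tag{1}$$

The first term pays for not knowing the post-serving contexts. It sees the action family only through $m$ and $K$, and the reward only through a Lipschitz constant. It is also charged in full when the post-serving contexts hardly affect the reward. We therefore ask: *What exactly do post-serving contexts cost in a given combinatorial problem?*

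**Table 1:** Comparison of guarantees. Here $\varepsilon_T=C_0(d_x/T)^\alpha\log^{1+\alpha}T$, the quantities $V$ and $W_\alpha$ are defined in (4) and (9), and $B_2\le B_1\sqrt K$.

| Algorithm | Reward | Context regret | Leading reward regret |
|---|---|---|---|
| OFUC²-PC (Anonymous, 2026) | smooth | $\widetilde O(B_1m^\alpha(KT)^{1-\alpha}d_x^\alpha)$ | $\widetilde O(B_1d_u\sqrt{KT})$ |
| PMR-PC (Section 3) | smooth | $TV(\varepsilon_T)+o(T\varepsilon_T)$, exact | $\widetilde O(B_2d_u\sqrt T)$ |
| QUCB-PC (Section 4) | additive | $(2+o(1))W_\alpha(\mathcal S)T\varepsilon_T$, exact | $\widetilde O(d_u\sqrt{KT})$ |
| NA-PC (Section 5) | smooth | $\widetilde O(\lVert\beta^\star\rVert B_1m^\alpha(KT)^{1-\alpha}d_x^\alpha)$ | $\widetilde O(B_1\sqrt{mKd_uT})$ |

First, we replace optimism by a randomized rule that minimizes worst-case regret over a confidence box, with a credit for the uncertainty that each action removes. Its bound is never of larger order than (1). A lower bound matches its leading term, constant included, for each action family and reward class.

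Second, we solve the game for additive rewards. The optimal rule subtracts a quadratic penalty from the usual upper confidence objective, and it needs only a linear optimization oracle.

Third, we show that the first term of (1) can be multiplied by $\|\beta^\star\|$ without knowing this norm. When $d_z=O(d_x)$, the same algorithm removes the other two terms of (1).

The exact results are asymptotic in $T$ and concern elliptical learnability. They imply that the worst-case exponents in the first term of (1) cannot be lowered under its hypotheses. We do not claim that our reward-learning terms are optimal.

## 2 Contextual Combinatorial MAB with Post-Serving Contexts

We use the model of Anonymous (2026), which we restate here.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $a_+=\max\{a,0\}$. For a distribution $p$ over actions, $\pi_i=\Pr_{S\sim p}(i\in S)$. The notation $\widetilde O$ hides logarithms and the constants $B,R_\eta,C_0,\alpha$. The notation $o(\cdot)$ refers to $T\to\infty$ with all other problem parameters fixed, uniformly over instances. Throughout, $T\ge3$.

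### 2.1 Problem Formulation

The action family $\mathcal S$ consists of subsets of $[m]$ of size at most $K$, and every arm lies in some action. In round $t$ the learner sees contexts $x_{t,i}\in\mathcal X\subseteq\mathbb R^{d_x}$ and a reward function $F_t$, all of which may depend on the past. It plays $S_t\in\mathcal S$ and observes, for $i\in S_t$,
$$z_{t,i}=\phi_i^\star(x_{t,i})+\epsilon_{t,i}\in\mathbb R^{d_z},\qquad r_{t,i}=u_{t,i}^\top w^\star+\eta_{t,i}.$$
Here $u_{t,i}=[x_{t,i},z_{t,i}]$ has dimension $d_u=d_x+d_z$, and $w^\star=[\theta^\star,\beta^\star]$.

Let $\bar u_{t,i}=[x_{t,i},\phi_i^\star(x_{t,i})]$ and $\mu_{t,i}=\bar u_{t,i}^\top w^\star$. The regret is
$$R_T=\sum_{t=1}^T\Delta_{F_t}(S_t;\mu_t),\qquad \Delta_F(S;\mu)=\max_{S'\in\mathcal S}F(S';\mu)-F(S;\mu).$$

**Regularity conditions.** Given the past, the contexts and $S_t$, the noises $\epsilon_{t,i}$ are centered and independent. Given also the $z_{t,i}$, the noises $\eta_{t,i}$ are centered, independent and $R_\eta$-sub-Gaussian. We assume $\|u_{t,i}\|,\|\bar u_{t,i}\|\le L_u$ and put $\lambda=\max\{1,L_u^2\}=\Theta(d_u)$. The parameter lies in $\mathcal W=\{[\theta,\beta]:\|\theta\|,\|\beta\|\le1\}$. The means lie in a known closed interval $\mathcal I\subseteq[-B,B]$, which is $[-B,B]$ unless stated otherwise.

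### 2.2 Learnability of Post-Serving Contexts

The learner is given estimators $\widehat\phi_{t-1,i}$, computed from the pairs $(x,z)$ observed for arm $i$ before round $t$. Let $\bar n$ be the number of these pairs, or $1$ if there are none. Let $X_{t-1,i}=\lambda I+\sum_{s<t:\,i\in S_s}x_{s,i}x_{s,i}^\top$.

**Assumption 1 (Elliptical learnability).** For all $i$, $t$ and $\delta_\phi\in(0,1/2]$, with probability at least $1-\delta_\phi$, every $x\in\mathcal X$ satisfies
$$\|\widehat\phi_{t-1,i}(x)-\phi_i^\star(x)\|\le C_0\big(1\wedge\|x\|^2_{X_{t-1,i}^{-1}}\big)^\alpha\log(t/\delta_\phi).$$

**Assumption 2 (Sample-size learnability).** The same holds with right-hand side $C_0\sqrt{d_x}\,\bar n^{-\alpha}\log(m\bar n/\delta_\phi)$.

Anonymous (2026) also allows $\delta_\phi\in(1/2,1)$. We omit these values because, at $t=1$, they would force a deterministic estimator in Assumption 1 to be exact without data.

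Put $h_{t,i}=\|x_{t,i}\|^2_{X_{t-1,i}^{-1}}\le1$. Playing arm $i$ multiplies the determinant of its design matrix by $1+h_{t,i}$. Each arm therefore has the uncertainty budget
$$\sum_{t:\,i\in S_t}\log(1+h_{t,i})\le d_x\log(1+T).\tag{2}$$
Spreading this budget evenly over $T$ rounds gives the radius $\varepsilon_T=C_0(d_x/T)^\alpha\log^{1+\alpha}T$. Under Assumption 2 we set $\varepsilon_T=C_0\sqrt{d_x}\,T^{-\alpha}$ instead.

### 2.3 Smoothness Conditions for Reward Functions

**Assumption 3.** Each $F_t$ belongs to a known class $\mathfrak F$. Every $F\in\mathfrak F$ is nondecreasing in $\mu\in\mathcal I^m$ and satisfies $|F(S;\mu')-F(S;\mu)|\le B_1\sum_{i\in S}|\mu_i'-\mu_i|$.

Taking $\mathfrak F$ to contain all such functions gives the setting of (1). We let $B_2$ be the Lipschitz constant for the Euclidean norm on the coordinates in $S$. Always $B_2\le B_1\sqrt K$.

## 3 PMR-PC Algorithm and Its Regret Analysis

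This section presents PMR-PC (**P**riced **M**inimax **R**egret), its upper bound, the main steps of the analysis, and the matching lower bound.

### 3.1 PMR-PC Algorithm

A *box* is a product of closed intervals $\mathcal B\subseteq\mathcal I^m$. If its $i$-th side has half-width $e_i$, then its $i$-th *load* at scale $\varepsilon$ is $a_i=(e_i/\varepsilon)^{1/\alpha}$. Playing arm $i$ spends about $a_i/T$ of the budget (2) when $\varepsilon=\varepsilon_T$. For prices $y\in\mathbb R_+^m$, define
$$H_y(S,\mu)=\Delta_F(S;\mu)+\sum_{i=1}^my_i\big(1-\mathbf 1\{i\in S\}a_i\big),\tag{3}$$
$$V(\varepsilon)=\inf_{y\ge0}\ \sup_{F\in\mathfrak F,\,\mathcal B}\ \min_p\ \max_{\mu\in\mathcal B}\ \mathbb E_{S\sim p}H_y(S,\mu).\tag{4}$$

Let $\widehat w_{t-1}$ be the ridge estimate with design matrix $A_{t-1}=\lambda I+\sum_{s<t}\sum_{i\in S_s}u_{s,i}u_{s,i}^\top$. Define
$$\mathcal C_{t-1}=\{w\in\mathcal W:\|w-\widehat w_{t-1}\|_{A_{t-1}}\le\zeta\},\qquad \zeta=\sqrt{2\lambda}+R_\eta\sqrt{d_u\log(1+KT)+2\log(5/\delta)}.$$
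If this set is empty, use $\mathcal W$.

**Algorithm 1 (PMR-PC).** Fix a minimizer $y$ in (4) for $\varepsilon=\varepsilon_T$. In round $t$, with radii $e'_{t,i}\le e_{t,i}$ specified below:

1. Compute $U_{t,i}=\operatorname{clip}_{\mathcal I}\big(\max_{w\in\mathcal C_{t-1}}[x_{t,i},\widehat\phi_{t-1,i}(x_{t,i})]^\top w+e_{t,i}\big)$ for all $i$.
2. Form the box $\mathcal B_t$ with sides $[U_{t,i}-2e'_{t,i},\,U_{t,i}]\cap\mathcal I$.
3. Find $p_t$ minimizing $\max_{\mu\in\mathcal B_t}\mathbb E_{S\sim p}H_y(S,\mu)$ for $F=F_t$.
4. Play $S_t\sim p_t$ and update the estimators.

We use two tunings.

- The *high-probability tuning* takes $e_{t,i}=e'_{t,i}$ equal to the learnability radius at $x_{t,i}$ with $\delta_\phi=\delta/(5mT)$.
- The *sharp tuning* takes $\delta=1/T$ and $h_0=\log^2T/T$. If $h_{t,i}\le h_0$, it sets $e_{t,i}=e'_{t,i}=C_0h_{t,i}^\alpha\log(2T)$. Otherwise it sets $e_{t,i}=2C_0h_{t,i}^\alpha\log T$ and $e'_{t,i}=0$.

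### 3.2 Regret Upper Bound

**Theorem 1 (Regret of PMR-PC).** *Assume the regularity conditions and Assumption 3.*

*(a) Under Assumption 1 or 2, the high-probability tuning gives, with probability at least $1-\delta$,*
$$R_T=\widetilde O\big(TV(\varepsilon_T)+B_2d_u\sqrt T+B_1d_uK\big).$$

*(b) Under Assumption 1, the sharp tuning gives $\mathbb E R_T\le TV(\varepsilon_T)+o(T\varepsilon_T)$.*

**Discussion.** By Lemma 1(ii) below, part (a) implies (1). The gain can be polynomial. Suppose that a query is sent to $K$ of $m$ models and the reward is the largest selected mean. Lemma 1(iii) then gives context regret $\widetilde O((md_x/K)^\alpha T^{1-\alpha})$, a factor of $K$ below (1).

Anonymous (2026) also asks whether variance-modulated smoothness (Liu et al., 2022) can improve the context term. That condition, with coefficient $B_v$ on $\mathcal I=[\nu,1-\nu]$, implies $B_2\le B_v/\sqrt{\nu(1-\nu)}$. For fixed $\nu$ and $\alpha=1/2$, our context term is therefore $\widetilde O(B_v\sqrt{md_xT})$, with no factor of $K$ and no variance information in the radii. Corollary 1 shows that this fails once the means may approach zero.

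### 3.3 Regret Analysis and the One-Round Game

**Regret decomposition.** Comparing $\mu$ and $\mu'$ with their coordinatewise maximum gives
$$F(S;\mu')-F(S;\mu)\le B_1\sum_{i\in S}(\mu_i'-\mu_i)_+.\tag{5}$$
Consequently,
$$\Delta_F(S;\mu)\le\Delta_F(S;\mu')+B_1\sum_{i=1}^m(\mu_i-\mu_i')_++F(S;\mu')-F(S;\mu).\tag{6}$$
We apply (6) with $\mu'$ equal to the projection of $\mu_t$ onto $\mathcal B_t$. The game controls the first term, and the budget (2) pays for the prices. The top of the box is optimistic, so uncertainty about $w^\star$ is charged only on played arms.

**Lemma 1 (Value of the game).**

*(i) The infimum in (4) is attained, and every minimizer satisfies $\|y\|_1\le V(\varepsilon)$.*

*(ii) $V(\varepsilon)\le2B_2\,\varepsilon\, m^\alpha K^{1/2-\alpha}\le2B_1\,\varepsilon\, m^\alpha K^{1-\alpha}$.*

*(iii) Let $\mathcal S$ consist of all $K$-sets and let $F(S;\mu)=\max_{i\in S}\mu_i$. Then $V(\varepsilon)\le2\varepsilon(m/K)^\alpha$. If $m\ge4K$ and $\varepsilon$ is small, then also $V(\varepsilon)\ge\varepsilon(m/(2K))^\alpha$.*

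Theorem 1 and Lemma 1 are proved in Appendices C and D.

### 3.4 Minimax Lower Bound

Fix $\mathcal S$, $\mathfrak F$, $\mathcal I$ and the numerical parameters of Section 2. Let $\mathfrak R_T$ be the minimax expected regret over all instances, with their estimators, that satisfy the regularity conditions and Assumptions 1 and 3.

**Theorem 2 (Exact minimax regret).** *Suppose that $d_x,d_z\ge1$ and $L_u^2\ge1+4B^2$. For every $\mathcal S$, every $\mathfrak F$ and every $\alpha\in(0,1/2]$,*
$$\mathfrak R_T\ge TV(\varepsilon_T)-o(T\varepsilon_T).\tag{7}$$
*This holds even if the learner knows $w^\star$ and the complete description of the estimators. Together with Theorem 1(b),*
$$\mathfrak R_T=TV(\varepsilon_T)+o(T\varepsilon_T).\tag{8}$$

The proof is in Appendix F. The hard instances use the full freedom of the hypotheses: contexts react to past actions, and the noise law discloses only what the estimator needs to remain valid. The theorem does not rule out smaller regret under further restrictions on the mappings or the noise.

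## 4 Improving Computational Efficiency with QUCB-PC

We do not know how to solve (4) efficiently in general. For the additive reward $F(S;\mu)=\sum_{i\in S}\mu_i$, the solution is explicit. Let $\mathcal P$ be the convex hull of the indicator vectors of $\mathcal S$, and define
$$W_\alpha(\mathcal S)=\max_Q\ \sum_{i=1}^m\Big(\mathbb E_{\pi\sim Q}\big[\pi_i(1-\pi_i)^{1/(1-\alpha)}\big]\Big)^{1-\alpha},\tag{9}$$
where $Q$ ranges over distributions on $\mathcal P$.

**Algorithm 2 (QUCB-PC).** Follow Algorithm 1, replacing Step 3 as follows. Let the box have upper ends $U_i$ and half-widths $e_i$. Run the Frank–Wolfe method to maximize $\sum_i(U_i\pi_i-e_i\pi_i^2)$ over $\mathcal P$, stopping when
$$\max_{s\in\mathcal P}\sum_i(U_i-2e_i\pi_i)(s_i-\pi_i)\le T^{-1/2}.\tag{10}$$
Let $p_t$ be the resulting mixture of actions. No prices are needed.

For a concave objective with $L$-Lipschitz gradient on a set of diameter $D$, one of the first $k$ Frank–Wolfe iterates has duality gap $O(LD^2/k)$ (Jaggi, 2013, Theorem 2). Here $L\le2B$ and $D^2\le2K$. Thus (10) takes $O(K\sqrt T)$ calls to a linear optimization oracle for $\mathcal S$.

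**Theorem 3 (Regret of QUCB-PC).** *For additive rewards, $V(\varepsilon)\le2\varepsilon W_\alpha(\mathcal S)$, with equality for all sufficiently small $\varepsilon$. QUCB-PC satisfies both parts of Theorem 1 with $2\varepsilon_TW_\alpha(\mathcal S)$ in place of $V(\varepsilon_T)$. In the setting of Theorem 2, if $|\mathcal S|\ge2$, it therefore attains*
$$\mathfrak R_T=(2+o(1))\,C_0\,W_\alpha(\mathcal S)\,d_x^\alpha\,T^{1-\alpha}\log^{1+\alpha}T.$$

**Corollary 1.**

*(i) For the family of all $K$-sets, $W_\alpha=m^\alpha K^{1-\alpha}(1-K/m)$ if $K\le(1-\alpha)m$. For every $K$, $W_\alpha\le m^\alpha(m-K)^{1-\alpha}$.*

*(ii) If an action takes one arm from each of $K$ disjoint groups of sizes $m_1,\dots,m_K$, then $W_\alpha=\sum_jm_j^\alpha(1-1/m_j)$.*

*(iii) For all $K$-sets and the cascading reward $1-\prod_{i\in S}(1-\mu_i)$ on $\mathcal I=[0,1]$, we have $V(\varepsilon)\ge2\varepsilon W_\alpha-O(\varepsilon^2)$ as $\varepsilon\to0$.*

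**Discussion.** Part (i) shows that the first term of (1) has the right worst-case order for every $\alpha$. Part (ii) shows how loose it can be for unbalanced problems. With one large group and $K-1$ pairs, the coefficient is $\Theta(m^\alpha+K)$ rather than $m^\alpha K^{1-\alpha}$. The proofs are in Appendix E.

## 5 Improving the Regret with a Norm-Adaptive Algorithm

A forecast error of size $e$ moves a mean by at most $\|\beta^\star\|e$. Confidence sets need not reveal that $\|\beta^\star\|$ is small, since some directions of $z$ may never be observed. NA-PC (**N**orm-**A**daptive) instead looks for a predictor of small norm that keeps up with ridge regression on the observed data.

Let $M_t=\frac1K\sum_{i\in S_t}u_{t,i}u_{t,i}^\top$ and $\Sigma_t=\lambda I+\sum_{s\le t}M_s$. Define
$$v_t=\Sigma_{t-1}^{-1}\frac1K\sum_{s<t}\sum_{i\in S_s}r_{s,i}u_{s,i},\qquad \ell_t(w)=\|w-v_t\|_{M_t}^2,$$
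$$\Lambda=8\lambda+32R_\eta^2\log T+8R_\eta^2d_u\log(2KT^2)\log(1+T),\qquad \gamma=B_1^{-1}\sqrt{mT/(Kd_u)}.$$
Let $e_{t,i}$ be the learnability radius with $\delta_\phi=1/(mT^2)$.

**Algorithm 3 (NA-PC).** Start with $w_1=0$ and $b=1/T$. In round $t$:

1. Set $\widehat\mu_{t,i}=\operatorname{clip}_{\mathcal I}\big([x_{t,i},\widehat\phi_{t-1,i}(x_{t,i})]^\top w_t+b\,e_{t,i}\big)$.
2. Play $S_t\sim p_t$, where $p_t$ maximizes $\mathbb E_{S\sim p}F_t(S;\widehat\mu_t)+\gamma^{-1}\sum_i\log\pi_i$.
3. Let $w_{t+1}$ be the Euclidean projection of $w_t-M_t(w_t-v_t)/(2\lambda)$ onto $\{[\theta,\beta]\in\mathcal W:\|\beta\|\le b\}$.
4. If the sum of $\ell_s(w_s)$ over the current epoch exceeds $6\Lambda$, set $b\leftarrow\min\{1,2b\}$ and start a new epoch.

**Theorem 4 (Regret of NA-PC).** *Under the regularity conditions and Assumptions 1 and 3,*
$$\mathbb ER_T=\widetilde O\big(\|\beta^\star\|\,B_1m^\alpha(KT)^{1-\alpha}d_x^\alpha+B_1\sqrt{mKd_uT}\big).$$

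**Discussion.** The linear dependence on $\|\beta^\star\|$ is necessary. For additive rewards, scaling $\beta^\star$ in the instances of Theorem 2 scales the regret and reveals no new information.

If $d_z=O(d_x)$ and $KT\ge md_x$, the whole bound is of the order of the first term of (1) or smaller. At $\alpha=1/2$ this saves a factor $\sqrt{d_u/m}$ when $m<d_u$, even if $\|\beta^\star\|=1$. There is no conflict with the lower bound of Anonymous (2026), which requires exponentially many arms. The proof is in Appendix G.

## 6 Conclusion

Under elliptical learnability, the leading minimax regret of C²MAB-PC is given by a one-round game, and for additive rewards a quadratic correction of UCB attains it. Open problems include the exact constant under sample-size learnability, efficient solutions of the game for general rewards, and the optimal reward-learning term.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
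- Anonymous. Contextual combinatorial bandits with post-serving contexts. Submitted to ICLR 2027, 2026.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.
- W. Chen, Y. Wang, Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. ICML, 2013.
- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML, 2013.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
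- T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 1982.
- Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- X. Liu et al. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS, 2022.
- X. Liu et al. Contextual combinatorial bandits with probabilistically triggered arms. ICML, 2023.
- A. Mastin, P. Jaillet, S. Chin. Randomized minmax regret for combinatorial optimization under uncertainty. ISAAC, 2015.
- M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
- Y. Oh. Robust linear dueling bandits with post-serving context under unknown delays and adversarial corruptions. arXiv:2605.01752, 2026.
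- H. Qin, C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.
- L. Qin, S. Chen, X. Zhu. Contextual combinatorial bandit and its application on diversified online recommendation. SDM, 2014.
- K. Takemura et al. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. AAAI, 2021.
- C. Wang, Z. Ye, Z. Feng, A. Badanidiyuru, H. Xu. Follow-ups also matter: Improving contextual bandits via post-serving contexts. NeurIPS, 2023.

## A Detailed Related Work

**Contextual combinatorial bandits.** Takemura et al. (2021) obtain near-optimal linear rates when there are many arms. Jin (2026) treats finite adaptive action sets with one arm per round. Qin and Zhang (2026) reduce additive semi-bandits to regression through a log barrier, following Foster et al. (2020). All of them observe the features before acting. Step 2 of NA-PC is that barrier, and its second regret term has the order that Qin and Zhang obtain for linear classes.

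**Bandits with post-serving contexts.** The closest work is Anonymous (2026), from which we take the model and the noisy potential argument (T3) below. The two learnability conditions originate with Wang et al. (2023) and Oh (2026). Oh lists a lower bound that reflects learnability as an open problem for dueling feedback.

**Minimax regret games.** Randomized minimax regret for a single decision with interval data was studied by Mastin et al. (2015). Offsetting regret by a price for information is the idea behind the decision-estimation coefficient (Foster et al., 2021). Definition (4) combines these ideas with one price per arm. Our lower bound uses the queue form of approachability (Blackwell, 1956; Neely, 2010). It exhausts the elliptical potential with contexts of growing norm, as in Li et al. (2019).

## B Technical Tools

**(T1) Confidence sets.** With probability at least $1-\delta/5$, $w^\star\in\mathcal C_{t-1}$ for all $t$. This is Theorem 2 of Abbasi-Yadkori et al. (2011), applied to the observations of each round in any fixed order.

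**(T2) Nonnegative sums.** Let $Z_t\in[0,M]$ be adapted, with conditional means $\bar Z_t$. Each of the following holds with probability at least $1-\delta'$:
$$\sum_tZ_t\le2\sum_t\bar Z_t+M\log(1/\delta'),\qquad \sum_t\bar Z_t\le2\sum_tZ_t+2M\log(1/\delta').$$
Indeed, $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$. These give two exponential supermartingales, and Markov's inequality applies.

**(T3) Noisy potential.** Let $q_{t,i}=\|\bar u_{t,i}\|_{A_{t-1}^{-1}}$ and $q_t^2=\sum_{i\in S_t}q_{t,i}^2$. With probability at least $1-\delta/5$,
$$\Gamma:=\sum_t(1\wedge q_t^2)\le8d_u\log(1+KT)+4\log(5/\delta).$$
We include the argument of Anonymous (2026, Lemma 1) in this form. The variables $b_i=\|u_{t,i}\|^2_{A_{t-1}^{-1}}\in[0,1]$ are conditionally independent, with means at least $q_{t,i}^2$. Hence $Z_t=1\wedge\sum_{i\in S_t}b_i\ge1-\prod_{i\in S_t}(1-b_i)$ has conditional mean at least $1-e^{-q_t^2}\ge(1\wedge q_t^2)/2$. In round $t$, $\log\det A_t$ grows by at least $\log(1+Z_t)\ge Z_t/2$. Its total growth is at most $d_u\log(1+KT)$. Now apply (T2).

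## C Proof of Theorem 1

Write $V=V(\varepsilon_T)$. Let $a_{t,i}$ be the loads of $\mathcal B_t$, let $\mu_t'$ be the projection of $\mu_t$ onto $\mathcal B_t$, and put $c_t=\sum_{i\in S_t}y_ia_{t,i}$. Let $\mathbb E_t$ average over the draw of $S_t$. The choice of $p_t$ always gives
$$\mathbb E_t\Delta_{F_t}(S_t;\mu_t')\le V-\|y\|_1+\mathbb E_tc_t.\tag{11}$$

Define the excess forecast error $\chi_{t,i}=(\|\widehat\phi_{t-1,i}(x_{t,i})-\phi_i^\star(x_{t,i})\|-e_{t,i})_+$. Every $w\in\mathcal C_{t-1}$ has $\|\beta\|\le1$. On the event (T1), therefore,
$$\mu_{t,i}-\chi_{t,i}\le U_{t,i}\le\mu_{t,i}+2\zeta q_{t,i}+2e_{t,i}+\chi_{t,i}.$$
It follows that
$$(\mu_{t,i}-\mu'_{t,i})_+\le\chi_{t,i},\qquad(\mu'_{t,i}-\mu_{t,i})_+\le2\zeta q_{t,i}+2(e_{t,i}-e'_{t,i})+\chi_{t,i}.\tag{12}$$

### C.1 High-Probability Bound

**Context term.** Under Assumption 1, (2) gives $\sum_{t:i\in S_t}h_{t,i}\le2d_x\log(1+T)$. Under Assumption 2, the sum of $1/\bar n$ over the pulls of an arm is at most $2+\log T$. In either case there is a deterministic $\kappa=\widetilde O(1)$ such that each $a_{t,i}$, and each total $\sum_{t:i\in S_t}a_{t,i}$, is at most $\kappa T$. By Lemma 1(i), $\sum_tc_t\le\kappa TV$. Then (T2) gives $\sum_t\mathbb E_tc_t=\widetilde O(TV)$ with probability at least $1-\delta/5$.

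Every action in the support of $p_t$ has gap at most $\kappa TV+6BB_1K$ throughout $\mathcal B_t$. To see this, note that the gap of an action varies by at most $4BB_1K$ over the box. An action violating the bound would thus have $H_y>\|y\|_1+2BB_1K$ on the whole box. The best action for the upper corner has $H_y\le\|y\|_1+2BB_1K$, so it would be strictly better everywhere.

We can therefore apply (T2) to the gaps and use (11). With further failure probability $\delta/5$,
$$\sum_t\Delta_{F_t}(S_t;\mu_t')=\widetilde O(TV+B_1K).$$

**Reward term.** All $\chi_{t,i}$ vanish with probability at least $1-\delta/5$. On this event, together with (T1) and (T3), inequalities (6) and (12) bound the remaining regret by
$$\sum_t\min\{2B_2\zeta q_t,\ 2BB_1K\}\le2B_2\zeta\sqrt{T\Gamma}+2BB_1K\Gamma.$$
Here we split the rounds according to whether $q_t\le1$. Since $\zeta^2$ and $\Gamma$ are $\widetilde O(d_u)$, a union bound proves (a).

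### C.2 Sharp Bound

Only arms with $h_{t,i}\le h_0$ have positive load. For them,
$$a_{t,i}\le(1+o(1))\frac{Th_{t,i}}{d_x\log T},\qquad h_{t,i}\le(1+h_0)\log(1+h_{t,i}).$$
By (2), the total load spent on each arm is at most $(1+o(1))T$. Summing (11) and using $\|y\|_1\le V=O(\varepsilon_T)$ gives
$$\mathbb E\sum_t\Delta_{F_t}(S_t;\mu'_t)\le TV+o(T\varepsilon_T).$$

By (5), (6) and (12), three contributions remain. Constants may now depend on the fixed parameters.

1. *Large radii.* For each arm,
$$\sum_{t:i\in S_t}(e_{t,i}-e'_{t,i})\le2C_0h_0^{\alpha-1}\log T\sum_{t:i\in S_t}h_{t,i}=O(T^{1-\alpha}\log^{2\alpha}T).$$
2. *Excess errors.* Apply Assumption 1 with $\delta_\phi=e^{-s}/2$ and with $\delta_\phi=e^{-s}/T$, and integrate over $s\ge0$. These choices handle $h_{t,i}\le h_0$ and $h_{t,i}>h_0$, respectively. They give $\mathbb E\chi_{t,i}\le C_0(h_0^\alpha+1/T)$, for a total of $O(T^{1-\alpha}\log^{2\alpha}T)$.
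3. *Reward learning.* Since $q_{t,i}\le1$, (T3) gives $\zeta\sum_t\sum_{i\in S_t}q_{t,i}=O(\sqrt T\log T)$. The events (T1) and (T3) fail with probability $O(1/T)$. This costs $O(1)$ because $|\mu'_{t,i}-\mu_{t,i}|\le2B$.

Each contribution is $o(T^{1-\alpha}\log^{1+\alpha}T)$, including at $\alpha=1/2$. This proves (b). ∎

## D Proof of Lemma 1

(i) The supremum in (4) is lower semicontinuous in $y$, being a supremum of continuous functions. A box consisting of one point shows that it is at least $\|y\|_1$. Both claims follow.

(ii) Suppose that for every $F$ and every box, some action $S$ has gap at most $A\,(m^{-1}\sum_{i\in S}a_i)^\alpha$ throughout the box. Since $x^\alpha\le1-\alpha+\alpha x$, the prices $y_i=\alpha A/m$ then give $V(\varepsilon)\le A$.

The best action $S$ for the upper corner has gap at most
$$2B_2\Big(\sum_{i\in S}e_i^2\Big)^{1/2}\le2B_2K^{1/2-\alpha}\varepsilon\Big(\sum_{i\in S}a_i\Big)^\alpha,$$
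by monotonicity and Hölder's inequality. This proves (ii).

(iii) Choose the $K$ arms with the largest upper ends. The gap is at most $2\min_{i\in S}e_i\le2\varepsilon(K^{-1}\sum_{i\in S}a_i)^\alpha$, and the observation in (ii) gives the upper bound.

For the lower bound, fix $y$. Each of the $2K$ cheapest arms has price at most $2\|y\|_1/m$. Give these arms the side $[0,2e]$, where $e=\varepsilon(m/(2K))^\alpha$, and give all other arms the side $\{0\}$. The price term in (3) is then nonnegative for every action. Set one uniformly chosen cheap arm to $2e$ and all other arms to $0$. Every action has expected gap at least $e$. ∎

## E Proof of Theorem 3 and Corollary 1

Let $g(x)=x(1-x)^{1/(1-\alpha)}$. Take a maximizer $Q$ in (9), which exists by compactness, and write $G_i=\mathbb E_Qg(\pi_i)$ and $W=\sum_iG_i^{1-\alpha}$.

An arm that belongs to every action has $g(\pi_i)=0$ on $\mathcal P$. We give it price zero in the upper bound and load zero in the lower bound, and we omit it from sums involving $G_i$. Every other arm has $G_i>0$, because $x^{1-\alpha}$ has infinite slope at zero. First-order optimality of $Q$ gives
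$$\sum_iG_i^{-\alpha}g(\pi_i)\le W\quad\text{for all }\pi\in\mathcal P.\tag{13}$$

**Upper bound.** For $\mu$ in the box and $s_i\in\{0,1\}$, checking the two values of $s_i$ gives
$$\mu_i(s_i-\pi_i)\le(U_i-2e_i\pi_i)(s_i-\pi_i)+2e_i\pi_i(1-\pi_i).$$
A mixture that satisfies (10) with tolerance $\tau$ therefore has expected gap at most $\tau+2\varepsilon\sum_ia_i^\alpha\pi_i(1-\pi_i)$. The weighted arithmetic-geometric mean inequality gives
$$a_i^\alpha\pi_i(1-\pi_i)\le\alpha G_i^{1-\alpha}\pi_ia_i+(1-\alpha)G_i^{-\alpha}g(\pi_i).$$
Take $y_i=2\alpha\varepsilon G_i^{1-\alpha}$. By (13),
$$\mathbb E_{S\sim p}H_y(S,\mu)\le\tau+2(1-\alpha)\varepsilon W+2\alpha\varepsilon W=\tau+2\varepsilon W.$$
The exact maximizer has $\tau=0$, so $V(\varepsilon)\le2\varepsilon W$.

Appendix C uses the decision rule only through (11), the bound on $\|y\|_1$, and a bound on the gaps of played actions. For QUCB-PC, (11) holds with $2\varepsilon_TW+T^{-1/2}$ in place of $V$. Moreover $\|y\|_1\le2\varepsilon_TW$, and all gaps are at most $2BK$. The extra $O(\sqrt T)$ is absorbed in both bounds.

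**Lower bound on $V$.** Fix any $y\ge0$. For $\pi\in\mathcal P$, put $a_i=(1-\pi_i)^{1/(1-\alpha)}/G_i$ and $e_i=\varepsilon a_i^\alpha$, and let
$$\Psi=\sum_i\big[2e_i\pi_i(1-\pi_i)+y_i(1-\pi_ia_i)\big].$$
The $Q$-average of $\Psi$ is at least $2\varepsilon W$. Fix $\pi$ with $\Psi\ge2\varepsilon W$. Whenever $y_ia_i>2e_i$, reset $a_i=e_i=0$, which does not decrease $\Psi$.

Draw an action $S'$ with marginals $\pi$ and set
$$\mu_i=-y_ia_i+2e_i(\mathbf 1\{i\in S'\}-\pi_i).$$
This vector lies in a fixed box with half-widths $e_i$. The $i$-th side is contained in $[-4e_i,4e_i]$, so the box is admissible once $\varepsilon\le B\min_iG_i^\alpha/4$. For every action $S$,
$$\mathbb EH_y(S,\mu)\ge\mathbb E\sum_{i\in S'}\mu_i-\sum_{i\in S}(\mathbb E\mu_i+y_ia_i)+\|y\|_1=\Psi.$$
Hence $V(\varepsilon)\ge2\varepsilon W$. If $|\mathcal S|\ge2$ then $W>0$, and (8) gives the formula for $\mathfrak R_T$. ∎

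**Proof of Corollary 1.** The function $g$ is concave on $[0,1-\alpha]$, and $g(x)/(1-x)$ is largest at $x=1-\alpha$. Thus $g$ has a concave majorant $\bar g$ that equals $g$ on $[0,1-\alpha]$ and then follows the tangent line to $(1,0)$.

For $K$-sets, Jensen's inequality gives $W_\alpha\le m\,\bar g(K/m)^{1-\alpha}$. The constant vector $\pi_i=K/m$ attains this bound when $K/m\le1-\alpha$. Using $g(x)\le1-x$ instead gives the second claim of (i). Part (ii) follows by applying (i) to each group.

For (iii), add a common constant of order $\varepsilon$ to all coordinates of the boxes constructed above, so that they lie in $[0,O(\varepsilon)]^m$. Additive gaps do not change, since all actions have size $K$. On this range the cascading reward differs from the additive one by $O(\varepsilon^2)$. ∎

## F Proof of Theorem 2

Write $\varepsilon=\varepsilon_T$, $J=\log T$, $\kappa=2B_1\varepsilon J^{\alpha-1}=o(\varepsilon)$ and $v=V(\varepsilon)-(m+1)\kappa$. We may assume $v>0$. Fix $\rho\in(0,1/4)$ and let $T$ be large.

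### F.1 A Hard Round for Every Price Vector

We claim that for each $y\ge0$ there are $F\in\mathfrak F$, a box with loads at most $J$, and a finitely supported prior on that box such that
$$\mathbb E_\mu H_y(S,\mu)\ge v\quad\text{for every }S\in\mathcal S.\tag{14}$$

Let $y'=y+\kappa\mathbf 1$. By (4) and the minimax theorem, some $F$, box and prior satisfy $\mathbb E_\mu H_{y'}(S,\mu)\ge V(\varepsilon)-\kappa$ for all $S$. Carathéodory's theorem allows the prior to have finite support.

Collapse every side with $a_i>J$ to its upper end, and move the prior accordingly. By (5) and (6), the gap of $S$ decreases by at most
$$2B_1\varepsilon\sum_{i\in S:\,a_i>J}a_i^\alpha\le\kappa\sum_{i\in S}a_i.$$
Loads do not increase. The new payoff at $y$ is therefore at least the old payoff at $y'$ minus $m\kappa$, which proves (14).

### F.2 Enforcing the Budgets

The first $T_0=\lceil T/\log T\rceil$ rounds are idle. A hard phase of at most $n=\lfloor(1-3\rho)T\rfloor$ rounds follows, and all later rounds are idle. Idle rounds use the context $0$ and any $F\in\mathfrak F$. Their regret is nonnegative.

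Index the hard rounds by $s$. Start with $Q_1=0\in\mathbb R^m$ and put $\omega=2v/(\rho^2T)$. Round $s$ uses the objects in (14) for the prices $y_s=\omega Q_s$. After the learner plays $S_s$, set
$$c_{s,i}=\mathbf 1\{i\in S_s\}a_{s,i},\qquad Q_{s+1,i}=(Q_{s,i}+c_{s,i}-1)_+.$$
The phase ends at the first $N$ for which $N=n$ or $\max_iQ_{N+1,i}\ge\rho T$. On every path,
$$\sum_{s\le N}c_{s,i}\le Q_{N+1,i}+N\le\rho T+J+n\le(1-\rho)T.\tag{15}$$
Squaring the recursion and summing also gives
$$\sum_{s\le N}\sum_iy_{s,i}(c_{s,i}-1)\ge\frac\omega2\big(\|Q_{N+1}\|^2-mTJ^2\big).\tag{16}$$

The possible action histories of the hard phase form a finite tree. Each node $k$ determines a reward function, a box with loads $a_{k,i}$ and half-widths $e_{k,i}$, and a prior.

### F.3 Contexts

Let $\mathcal X$ be the unit ball and put
$$\ell=\log T_0,\qquad\bar h=\Big(\frac{\varepsilon}{C_0\ell}\Big)^{1/\alpha}=(1+o(1))\frac{d_x\log T}T,\qquad\lambda_0=\lambda\Big(\frac{\ell}{\log2}\Big)^{1/\alpha}.$$
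Let $\widetilde X_i$ be the current design matrix of arm $i$, with $\lambda_0$ in place of $\lambda$. It will stay diagonal.

We assign contexts from the root of the tree downwards. At node $k$, choose $x_{k,i}$ on the axis of the smallest diagonal entry of $\widetilde X_i$, with
$$a_{k,i}\bar h<\|x_{k,i}\|^2_{\widetilde X_i^{-1}}<a_{k,i}\bar h+1/T.$$
The tree is finite, so all these contexts can be chosen distinct. At node $k$ we then have
$$e_{k,i}\le C_0\ell\,\|x_{k,i}\|_{\widetilde X_i^{-1}}^{2\alpha}.\tag{17}$$

By (15), on every path
$$\log\det(\widetilde X_i/\lambda_0)\le(1-\rho)T\bar h+1\le(1-\rho/2)d_x\log T.$$
The smallest diagonal entry is thus at most $\lambda_0T^{1-\rho/2}$. Consequently $\|x_{k,i}\|^2\le(J\bar h+1/T)\lambda_0T^{1-\rho/2}\le1$ for large $T$.

### F.4 Mappings, Noise and Estimators

Only the first coordinate of $z$ is used, so we treat $z$ as a scalar. Take $\theta^\star=0$, $\beta^\star=1$ and $\eta=0$. Before play begins, draw a vector $\mu^{(k)}$ from the prior of each node $k$, independently across nodes. Set $\phi_i^\star(x_{k,i})=\mu_i^{(k)}$, and let $\phi_i^\star$ equal a fixed $\mu_0\in\mathcal I$ elsewhere.

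At any moment, call node $k$ *exposed for arm $i$* if (17) fails for the current matrix $\widetilde X_i$. This matrix only grows. Hence no node is exposed initially, and a node that is reached has never been exposed for any arm.

When arm $i$ is played, update $\widetilde X_i$ and list the pairs $(k,\mu_i^{(k)})$ for its exposed nodes. There are finitely many possible lists. Encode them by a fixed injection into numbers $\sigma\in(B,2B)$. Return $z=\pm\sigma$, choosing the plus sign with probability $(1+\phi_i^\star(x)/\sigma)/2$, independently across arms. The noise is centered and $\|u\|^2\le1+4B^2$, so the regularity conditions hold.

The estimator for arm $i$ decodes the latest $|z|$ observed for that arm. At $x_{k,i}$ it predicts the true value if $k$ is on the list, and otherwise the midpoint of the $i$-th side of the box at $k$. Elsewhere it predicts $\mu_0$. Its error is always at most $C_0\ell\|x\|^{2\alpha}_{\widetilde X_i^{-1}}$, simultaneously for all $x$.

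This verifies Assumption 1 with probability one. For $t>T_0$, we have $\ell\le\log(t/\delta_\phi)$ and $\widetilde X_i\succeq X_{t-1,i}$. For $t\le T_0$, the two matrices are $\lambda_0I$ and $\lambda I$, and the error bound equals $C_0(\log2)\|x\|^{2\alpha}_{X_{t-1,i}^{-1}}$.

### F.5 Combination

The likelihood of a history that reaches node $k$ does not involve $\mu^{(k)}$. Given that history and the action chosen at $k$, the vector $\mu^{(k)}$ therefore still follows its prior. By (14) and (16), the regret averaged over instances is at least
$$\mathbb E\Big[Nv+\frac\omega2\|Q_{N+1}\|^2\Big]-\frac{\omega mTJ^2}2\ \ge\ nv-\frac{vmJ^2}{\rho^2}.$$
For the last step, either $N=n$, or $\frac\omega2\|Q_{N+1}\|^2\ge Tv$. Some fixed instance has at least this expected regret. Since $v=V(\varepsilon)-o(\varepsilon)$, $V(\varepsilon)=O(\varepsilon)$ and $\rho$ is arbitrary, (7) follows. ∎

## G Proof of Theorem 4

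**Ridge predictions.** We use a least-squares recursion in the style of Lai and Wei (1982). Put $D_t=v_t-w^\star$ and $\xi_t=\frac1K\sum_{i\in S_t}\eta_{t,i}u_{t,i}$, so that $\Sigma_tD_{t+1}=\Sigma_{t-1}D_t+\xi_t$. Let $D_t'=D_t-\Sigma_t^{-1}M_tD_t$. Since $M_t\preceq\lambda I$, we have $2M_t\preceq\Sigma_t$. This gives $\|D_t'\|_{M_t}\le\|D_t\|_{M_t}$ and
$$\|D_{t+1}\|_{\Sigma_t}^2\le\|D_t\|_{\Sigma_{t-1}}^2-\tfrac12\|D_t\|_{M_t}^2+2\xi_t^\top D_t'+\|\xi_t\|_{\Sigma_t^{-1}}^2.$$

The variable $\xi_t^\top D_t'$ is conditionally $R_\eta\|D_t\|_{M_t}$-sub-Gaussian. With probability at least $1-1/T$, its exponential supermartingale gives
$$2\sum_t\xi_t^\top D_t'\le\tfrac14\sum_t\|D_t\|_{M_t}^2+8R_\eta^2\log T.$$
With the same probability, all observed noises satisfy $\eta_{t,i}^2\le2R_\eta^2\log(2KT^2)$. Moreover,
$$\|\xi_t\|^2_{\Sigma_t^{-1}}\le\max_{i\in S_t}\eta_{t,i}^2\operatorname{tr}(\Sigma_t^{-1}M_t),\qquad \sum_t\operatorname{tr}(\Sigma_t^{-1}M_t)\le d_u\log(1+T).$$
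Telescoping from $\|D_1\|^2_{\Sigma_0}\le2\lambda$ shows that, with probability at least $1-2/T$,
$$\sum_t\ell_t(w^\star)=\sum_t\|D_t\|^2_{M_t}\le\Lambda.\tag{18}$$

**The norm search.** Work on the event (18). If $b\ge\|\beta^\star\|$, the projection set contains $w^\star$. Expanding the square, as in Cesa-Bianchi et al. (1996), gives
$$\|w_{t+1}-w^\star\|^2\le\|w_t-w^\star\|^2-\frac{\ell_t(w_t)}{4\lambda}+\frac{\ell_t(w^\star)}{2\lambda}.$$
The squared diameter of $\mathcal W$ is $8$. The loss of such an epoch is thus at most $32\lambda+2\Lambda\le6\Lambda$, and the epoch never ends. Hence $b\le\max\{1/T,2\|\beta^\star\|\}$ throughout, and there are $O(\log T)$ epochs.

In each epoch, the sum of $\|w_t-w^\star\|^2_{M_t}$ over all rounds but the last is at most $2\cdot6\Lambda+2\Lambda$. The last round contributes at most $8\lambda\le\Lambda$. If (18) fails, the total over all rounds is at most $8\lambda T$. Therefore
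$$\mathbb E\sum_t\|w_t-w^\star\|_{M_t}^2=\widetilde O(d_u).\tag{19}$$

**Regret.** Let $b_t$ be the value of $b$ in round $t$, and put
$$f_{t,i}=|\bar u_{t,i}^\top(w_t-w^\star)|+2B\,\mathbf 1\{\text{the forecast error at }x_{t,i}\text{ exceeds }e_{t,i}\}.$$
Then $\mu_{t,i}-f_{t,i}\le\widehat\mu_{t,i}\le\mu_{t,i}+f_{t,i}+2b_te_{t,i}$. Conditional Jensen's inequality, (19) and the choice of $\delta_\phi$ give $\mathbb E\sum_{t,i}\pi_{t,i}f_{t,i}^2=\widetilde O(Kd_u)$.

For an optimal action $S_t^\star$, first-order optimality of $p_t$ gives
$$F_t(S_t^\star;\widehat\mu_t)-\mathbb E_tF_t(S_t;\widehat\mu_t)\le\frac m\gamma-\sum_{i\in S_t^\star}\frac1{\gamma\pi_{t,i}}.$$
Apply (5) to $S_t^\star$ and to $S_t$, and use
$$B_1f\le\frac1{\gamma\pi}+\frac{\gamma B_1^2\pi f^2}4,\qquad B_1\pi f\le\frac\pi\gamma+\frac{\gamma B_1^2\pi f^2}4.$$
The result is
$$\mathbb E_t\Delta_{F_t}(S_t;\mu_t)\le\frac{2m}\gamma+\frac{\gamma B_1^2}2\sum_i\pi_{t,i}f_{t,i}^2+2B_1b_t\sum_i\pi_{t,i}e_{t,i}.$$

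In expectation, the first two terms sum to $\widetilde O(B_1\sqrt{mKd_uT})$. By (2) and Hölder's inequality, every path satisfies
$$\sum_t\sum_{i\in S_t}e_{t,i}=\widetilde O\big(\min\{KT,\ m^\alpha(KT)^{1-\alpha}d_x^\alpha\}\big).$$
Finally, $\mathbb E\max_tb_t\le2\|\beta^\star\|+3/T$. The third term therefore sums to $\widetilde O(\|\beta^\star\|B_1m^\alpha(KT)^{1-\alpha}d_x^\alpha+B_1K)$. Since $K\le\sqrt{mKd_uT}$, the theorem follows. ∎
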